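# An $\ell_q$ Iteration with $q=1/2$ for Gaussian Sparse Solutions of Completely Full Rank Systems with a Small Null Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times N$ matrix in which every $m$ columns are independent, and put $k=N-m$. Let $\mathbf x$ have an arbitrary fixed support and independent centered Gaussian nonzero entries with unknown variances. We give a randomized iteration for the smoothed $\ell_{1/2}$ functional which recovers $\mathbf x$ exactly from $A\mathbf x$, with high probability, once $\mathbf x$ has $Ck^{3/4}N^{1/4}\log^5L$ zero entries. Here $L\ge N$ bounds the absolute logarithms of the nonzero variances and of the ratios of maximal minors of $A$. The number of real arithmetic operations is polynomial in $L$.

The result has content when $k\le N/\mathrm{polylog}\,L$, and it then allows sparsity $(1-o(1))m$. In contrast, for large $k$ and any matrix, $\ell_1$ minimization needs order $\sqrt{kN}$ zeros on some support. Up to logarithms, our bound equals the threshold conjectured to be the limit of efficient algorithms even for a Gaussian null space.

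**Key Words and Phrases:** Sparse Solution, $\ell_q$ Minimization, Completely Full Rank, Error Correction

**Mathematics Subject Classification:** 65F10, 90C26, 94A12, 62J05

**Short Title:** An $\ell_{1/2}$ Iteration for Completely Full Rank Systems

## 1 Introduction

Let $A$ be a real $m\times N$ matrix of rank $m<N$, and let $\mathbf b=A\mathbf x$. One would like to recover $\mathbf x$ by solving

$$\min\{\|\mathbf z\|_0:\ A\mathbf z=\mathbf b\},\tag{1}$$

where $\|\mathbf z\|_0$ counts nonzero entries. This problem is NP-hard in general [16].

Lai and Wang [14] say that $A$ is of *completely full rank* if all of its $m\times m$ submatrices are invertible. The property is also called full spark. They approach (1) through the functional

$$\sum_{j=1}^N(\epsilon+z_j^2)^{q/2}+\frac1{2\lambda}\|A\mathbf z-\mathbf b\|_2^2,\tag{2}$$

and in their experiments with Gaussian nonzero entries it outperforms $\ell_1$ minimization. Their theorems for completely full rank matrices, however, assume that the computed point already has at most $m/2$ nonzero entries. This leaves two questions.

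- Is complete full rank, without incoherence or a small restricted isometry constant, enough for an efficient method to recover Gaussian entries?
- Can $q<1$ provably reach sparsity levels that $q=1$ cannot?

We answer both affirmatively when the dimension $k=N-m$ of the null space is smaller than $N$ by a polylogarithmic factor. This is the regime of error correction [2], in which the null space is a real code of dimension $k$ and $\mathbf x$ is the error vector. Our results say nothing about the regime $m\ll N$.

To describe earlier work, let $t=N-\|\mathbf x\|_0$ be the number of zeros. For a completely full rank matrix, almost every $\mathbf x$ on a given support is the unique solution of (1) as soon as $t>k$ (see [13]). Known efficient methods need more zeros.

- Convex methods succeed for $t\gtrsim\sqrt{kN}$ when the null space is Gaussian or suitably well spread (see [18], [9]).
- For Vandermonde matrices, the algebraic decoder of Guruswami and Sudan [11] works for $t>\sqrt{kN}$, with no randomness in $\mathbf x$.
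- For reweighted least squares with $q<1$, the convergence theory in [7] is local.
- Guarantees for nearly arbitrary matrices are known when the *positions* of the nonzero entries are restricted at random. See [8] for exact recovery with error rate below $1/2$, and [4] for prediction with small random supports.

The closest work is that of Compton and Schramm [5] on regression with unknown noise variances. For the planted problem, in which the null space is Gaussian, they reach $t\approx k^{3/4}N^{1/4}$ in polynomial time. They conjecture that no polynomial-time algorithm works for $k<t\ll k^{3/4}N^{1/4}$, and they support this with a statistical query lower bound. The exponent $1/4$ appeared earlier for $k=1$ in [15], [6].

In this paper we reach that threshold for **every completely full rank matrix and every support**. Suppose the nonzero entries of $\mathbf x$ are independent centered Gaussians. Let $L\ge N$ bound, up to a constant factor, the absolute logarithms of their variances and of the ratios of maximal minors of $A$. Theorem 4.1 recovers $\mathbf x$ exactly, with probability at least $1-1/L$ and in $\mathrm{poly}(L)$ operations, whenever

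$$t\ \ge\ C\,k^{3/4}N^{1/4}\log^5L.\tag{3}$$

The conditioning of $A$ thus enters (3) only through a double logarithm. Theorem 2.1 is an approximate version that holds for every matrix of rank $m$ and needs no exact zeros. Proposition 3.1 shows that, for large $k$, no matrix lets $\ell_1$ minimization succeed on all supports with $t\ll\sqrt{kN}$. For example, if $k=\sqrt N$ and $L=\mathrm{poly}(N)$, we need about $N^{5/8}$ zeros where $\ell_1$ needs order $N^{3/4}$.

Our method is not the iteration of [14]. It takes Newton steps on one summand $(\epsilon+z_j^2)^{q/2}$ of (2) at a time, with $\epsilon$ equal to the current squared uncertainty in that coordinate. The proof has two parts. First, a scalar inequality shows that for $q=1/2$ and step size $\gamma$, a zero entry lowers a potential by about $\gamma$, while a Gaussian entry of any variance raises it by at most about $\gamma^4$. Second, a schedule lets us reuse the zero entries at many scales, while each nonzero entry has a significant effect only once.

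Several tools are borrowed. The rank-one update and the log-determinant potential come from the online Newton method [12]. Online steps for robust regression appear in [17], and added noise is used to control adaptivity in [10]. We also use maximal-volume bases [1] and a binary counter as in [3].

The rest of the paper has three sections. The iteration is analyzed in §2. A limitation of the case $q=1$ is proved in §3. The exact computation of the sparse solution is given in §4.

## 2 Analysis of the $\ell_q$ Iteration with $q=1/2$

The letters $c,C$ denote positive absolute constants, and $L_0$ is a sufficiently large absolute constant. We write $\|\mathbf v\|_H^2=\mathbf v^TH\mathbf v$ and

$$\Theta=k^{3/4}N^{1/4}.$$

Let $\chi(A)$ be the largest ratio between the absolute values of two nonzero $m\times m$ minors of $A$. An operation means a real arithmetic operation, a comparison, a square root, or a uniform or Gaussian random draw.

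In this section $A$ is any matrix of rank $m<N$, and we assume:

**(H)** The entries $x_j\sim N(0,\rho_j^2)$ are independent, where the $\rho_j\ge0$ are fixed and unknown. An integer $L\ge\max(N,L_0)$ is given with $\chi(A)\le2^{L/4}$ and $\max_j\rho_j\le2^{L/4}$.

Choose a set $J_0$ of $k$ indices such that the remaining columns of $A$ are independent. Let $\mathbf y$ solve $A\mathbf y=\mathbf b$ and vanish on $J_0$. Let $G$ be the $N\times k$ matrix with $AG=0$ whose rows indexed by $J_0$ form the identity. Denote the rows of $G$ by $\mathbf g_j$. Then

$$\mathbf x=\mathbf y+G\boldsymbol\beta,\qquad\boldsymbol\beta=\mathbf x_{J_0}.$$

By Cramer's rule, the nonzero entries of $G$ have absolute values between $1/\chi(A)$ and $\chi(A)$. Put $\mathcal N=\{j\notin J_0:\mathbf g_j\ne0\}$. The entries $x_j$ with $j\in\mathcal N$ are independent of $\boldsymbol\beta$.

We now describe the iteration. Set

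$$D=L^3,\quad T=6L,\quad h=\lfloor\log_2T\rfloor,\quad\gamma=\frac{(k/N)^{1/4}}{\log L},\quad\psi(r)=\frac r{(1+r^2)^{3/4}}.$$

Assign each $j\in\mathcal N$, independently and uniformly, to one of the $2(h+1)$ batches $B_{\nu,i}$, where $0\le\nu\le h$ and $i\in\{1,2\}$.

For each $j\le N$ we keep an interval $[p_j-u_j,p_j+u_j]$ and a number $\eta_j$. Initially $p_j=0$, $u_j=2^L$ and $\eta_j=\infty$. We call the intervals *valid* if the $j$th one contains $\langle\mathbf g_j,\boldsymbol\beta\rangle$ for every $j$. The intervals determine

$$H_0=\frac1N\sum_j\frac{\mathbf g_j\mathbf g_j^T}{u_j^2},\qquad
\mathbf v_0=\arg\min_{\mathbf v}\sum_j\frac{(\langle\mathbf g_j,\mathbf v\rangle-p_j)^2}{u_j^2},\qquad
w_j=\|\mathbf g_j\|_{H_0^{-1}}.\tag{4}$$

**A sweep through a batch $B$.** Compute the quantities (4) and hold them fixed during the sweep. Start with $H=H_0$ and $\mathbf v=\mathbf v_0$. Call $j\in B$ *eligible* if $w_j\le D^{-7}\eta_j$. For each eligible $j$, in increasing order, do the following.

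(a) *Damping.* Replace $(H,\mathbf v)$ by
$$H^+=H+H_0/N,\qquad\mathbf v^+=(H^+)^{-1}(H\mathbf v+H_0\mathbf v_0/N).$$
With the new $H$, put $\sigma=\|\mathbf g_j\|_{H^{-1}}$.

(b) *Renewal.* If $\sigma\le D^{-13}w_j$, set $p_j=\langle\mathbf g_j,\mathbf v\rangle$, and let $u_j$ be the power of two in $(D^{-12}w_j,\,2D^{-12}w_j]$.

(c) *Reading.* If instead $\sigma>D^{-13}w_j$, set $\eta_j=\sigma$. Draw a fresh $\xi\sim N(0,1)$ and put
$$r=\frac{y_j+\langle\mathbf g_j,\mathbf v\rangle}{\sigma}+\xi.$$
Replace $(H,\mathbf v)$ by
$$H^+=H+\gamma\psi'(r)\frac{\mathbf g_j\mathbf g_j^T}{\sigma^2},\qquad
\mathbf v^+=\mathbf v-\gamma\psi(r)\frac{(H^+)^{-1}\mathbf g_j}{\sigma}.\tag{5}$$

**The iteration.** For $\tau=1,\dots,T$, let $2^{\nu(\tau)}$ be the largest power of two dividing $\tau$. Stage $\tau$ consists of a sweep through $B_{\nu(\tau),1}$ followed by a sweep through $B_{\nu(\tau),2}$. We call these the sweeps $(\tau,1)$ and $(\tau,2)$. The output is $\widehat{\mathbf x}=\mathbf y+G\mathbf v_0$, with $\mathbf v_0$ computed from the final intervals.

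Since $\psi$ is the derivative of $2(1+r^2)^{1/4}$, the update (5) is a Newton step for a multiple of the $j$th summand of (2), with $q=1/2$, $\epsilon=\sigma^2$ and a proximal term given by $H$. The summand is evaluated at the $j$th entry of $\mathbf y+G\mathbf v$, perturbed by $\sigma\xi$.

We first prove the scalar inequality. For real $r,z$ put $\kappa=\gamma\psi'(r)$ and

$$\Delta(r,z)=2\Big(\kappa z^2-2\gamma z\psi(r)+\frac{\gamma^2\psi(r)^2}{1+\kappa}\Big)-\log(1+\kappa).$$

**Lemma 2.1** *Let $\xi\sim N(0,1)$, and let $\gamma>0$ be smaller than a suitable absolute constant. For every real $z$:*

*(i) $\mathbb E\,\Delta(z+\xi,z)\le-c\gamma$;*

*(ii) $\mathbb E\,\Delta(z+R\xi,z)\le C\gamma^4\log^3(1/\gamma)$ for every $R\ge1$;*

*(iii) $\mathbb E\,\Delta(\mu+\xi,z)\le C/D$ if $|z|\le D$ and $|\mu|\ge D^4/2$.*

**Proof.** We have

$$|\psi(r)|\le(1+r^2)^{-1/4},\qquad|\psi'(r)|\le(1+r^2)^{-3/4}.\tag{6}$$

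Since $-\log(1+\kappa)\le-\kappa+\kappa^2$ for $|\kappa|\le1/2$, it follows that

$$\Delta(r,z)\le\gamma\big[(2z^2-1)\psi'(r)-4z\psi(r)\big]+C\gamma^2(1+r^2)^{-1/2}.\tag{7}$$

In case (iii), $\mathbb E(1+r^2)^{-1/4}\le CD^{-2}$ and $\mathbb E(1+r^2)^{-3/4}\le CD^{-6}$ for $r=\mu+\xi$. So (iii) follows from (6) and (7).

Now let $r=z+R\xi$ with $R\ge1$. Let $a$ have the Gamma distribution with shape $3/4$ and scale $2$, so that $\psi(r)=\mathbb E_a[re^{-ar^2/2}]$. Put $a'=a/(1+aR^2)$ and

$$f(a)=(1+aR^2)^{-3/2}e^{-a'z^2/2},\qquad W=\mathbb E_af(a).$$

A Gaussian integral, followed by differentiation in $z$, gives

$$\mathbb E\,\psi(r)=zW,\qquad\mathbb E\,\psi'(r)=\mathbb E_a[(1-a'z^2)f(a)].$$

Because $0\le a'\le1$, we have $(1-z^2)W\le\mathbb E\,\psi'(r)\le W$. The bracket in (7) therefore has expectation at most

$$2z^2W-(1-z^2)W-4z^2W=-(1+z^2)W.$$

On the event $a\le1/(R^2(1+z^2))$ we have $f(a)\ge c$. This event has probability at least $cR^{-3/2}(1+z^2)^{-3/4}$. Hence $(1+z^2)W\ge cR^{-3/2}$.

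The density of $r$ is at most $1/R$. Splitting at $|r|=R$ gives $\mathbb E(1+r^2)^{-1/2}\le C\log(2R)/R$. We conclude that

$$\mathbb E\,\Delta(z+R\xi,z)\le-c\gamma R^{-3/2}+C\gamma^2\,\frac{\log(2R)}R.\tag{8}$$

Taking $R=1$ proves (i).

For (ii), first suppose $R>\gamma^{-4}$. Then the last term of (8) is at most $C\gamma^2R^{-1/2}\le C\gamma^4$. If $R\le\gamma^{-4}$, put $\omega=R^{-1/2}$. The right side of (8) is then at most

$$\max_{\omega\ge0}\big(C\gamma^2\log(1/\gamma)\,\omega^2-c\gamma\,\omega^3\big)\le C\gamma^4\log^3(1/\gamma).\qquad\blacksquare$$

The next facts hold whatever values of $r$ are used in (5).

**Lemma 2.2**

*(i) The widths $w_j$ never increase. A renewal of $j$ multiplies $w_j$ by at most $2\sqrt N D^{-12}$ by the end of that sweep. All radii $u_j$ lie in a fixed set of at most $L^2$ numbers.*

*(ii) During a sweep, $0\prec H\preceq D^{27}H_0$.*

*(iii) If two successive readings of the same index have scales $\sigma$ and $\sigma'$, then $\sigma'\le D^{-6}\sigma$.*

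*(iv) If the intervals are valid, then $\|\mathbf v_0-\boldsymbol\beta\|_{H_0}\le1$.*

**Proof.** (i) From $H_0\succeq\mathbf g_j\mathbf g_j^T/(Nu_j^2)$ we get $w_j\le\sqrt N u_j$. Thus a renewal decreases $u_j$, so $H_0$ can only increase. The same inequality, applied to the new radius, gives the stated factor.

Since $\mathbf g_j\mathbf g_j^T\preceq w_j^2H_0$, one sweep replaces $H_0$ by a matrix that is at most $(1+D^{24})H_0$. For $j\in\mathcal N$, initially

$$w_j\ge2^L\|\mathbf g_j\|_2/\|G\|_2\ge2^L/(N\chi(A)^2)\ge1.$$

So every radius is a power of two between $D^{-13(2T+1)}$ and $2^L$. There are at most $L^2$ of these.

(ii) At a reading, $\mathbf g_j\mathbf g_j^T/\sigma^2\preceq H$ and $|\gamma\psi'|<1$, so $H$ stays positive definite. Also $\mathbf g_j\mathbf g_j^T/\sigma^2\preceq D^{26}H_0$. Hence $H\preceq(2+ND^{26})H_0\preceq D^{27}H_0$.

(iii) After damping, $H\succeq H_0/N$. Eligibility then gives $\sigma'\le\sqrt Nw_j\le\sqrt ND^{-7}\sigma$.

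(iv) The vector $(\langle\mathbf g_j,\mathbf v_0-\boldsymbol\beta\rangle/u_j)_j$ is an orthogonal projection of $((p_j-\langle\mathbf g_j,\boldsymbol\beta\rangle)/u_j)_j$, which lies in $[-1,1]^N$. ■

At a reading of $j$ we can write

$$r=z+\frac{x_j}\sigma+\xi,\qquad z=\frac{\langle\mathbf g_j,\mathbf v-\boldsymbol\beta\rangle}\sigma.$$

Call the reading *quiet* if $\sigma>D\rho_j$. If $\rho_j=0$, every reading of $j$ is quiet. Define the *ideal run* to be the same iteration, except that quiet readings use $r=z+\xi$.

**Lemma 2.3** *The actual run and the ideal run can be coupled so that, with probability at least $1-2/L^2$, they use the same values of $r$ and hence produce the same output.*

**Proof.** Condition on $\mathbf x$ and the batches. While the two runs agree, couple their next values of $r$ optimally. They can separate only at a quiet reading of some $j$ with $\rho_j>0$, and then with conditional probability at most $|x_j|/\sigma$.

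By Lemma 2.2(iii), the sum of these bounds over the quiet readings of $j$ is at most $2|x_j|/(D\rho_j)$ along every path. Summing over $j$ and averaging over $\mathbf x$ gives at most $2N/D\le2/L^2$. ■

In the ideal run, given $\boldsymbol\beta$, an entry $x_j$ with $j\in\mathcal N$ has no influence before its first reading that is not quiet. We say that it is *revealed* at that reading. We use the filtration generated by $\boldsymbol\beta$, the batches, the draws $\xi$ made so far, and the revealed entries. Conditionally on this filtration, an unrevealed $x_j$ is still $N(0,\rho_j^2)$.

During a sweep put $\Phi=\|\mathbf v-\boldsymbol\beta\|_H^2$. For the analysis, we *abort* the ideal run as soon as one of the following occurs:

- the initial intervals are not valid;
- $\Phi>D^2$;
- a revealed entry satisfies $|x_j|<\rho_j/D$.

Let $n_{\tau,i}$ be the number of quiet readings made in sweep $(\tau,i)$, counting only those up to the abort if there is one.

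**Lemma 2.4** *The ideal run is aborted with probability at most $C/L^2$. Until then its intervals are valid. Moreover, for all $\tau$ and $i$,*

$$\mathbb E\,n_{\tau,i}\le C\,\Theta\log^2L.$$

**Proof.** At a renewal before the abort,

$$|\langle\mathbf g_j,\mathbf v-\boldsymbol\beta\rangle|\le\sigma\sqrt\Phi\le D^{-12}w_j.$$

So the intervals stay valid.

Fix a sweep, and condition on a past in which no abort has occurred. Define

$$\Psi=2\Phi+\log\det(D^{27}H_0)-\log\det H.$$

By Lemma 2.2, $\Psi\ge2\Phi$ throughout the sweep, and initially $\Psi\le2+27k\log D$. We bound the conditional mean change of $\Psi$ at each step.

In a damping step, $\mathbf v^+$ minimizes the nonnegative quadratic

$$Q(\mathbf t)=\|\mathbf t-\mathbf v\|_H^2+\frac1N\|\mathbf t-\mathbf v_0\|_{H_0}^2=\|\mathbf t-\mathbf v^+\|_{H^+}^2+\min Q.$$

Hence $\Phi^+\le Q(\boldsymbol\beta)\le\Phi+1/N$. As $\det H$ increases, $\Psi$ grows by at most $2/N$. A renewal does not change $\Psi$.

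At a reading, put $\kappa=\gamma\psi'(r)$. Then $\det H^+=(1+\kappa)\det H$ and $\mathbf g_j^T(H^+)^{-1}\mathbf g_j=\sigma^2/(1+\kappa)$. Expanding (5) gives

$$\Phi^+=\Phi+\kappa z^2-2\gamma z\psi(r)+\frac{\gamma^2\psi(r)^2}{1+\kappa}.$$

So $\Psi$ changes by exactly $\Delta(r,z)$, where $z$ and $\sigma$ are determined by the past. There are three cases.

1. The reading is quiet. By Lemma 2.1(i), the mean change is at most $-c\gamma$.
2. The reading reveals $x_j$. Conditionally, $r\sim N(z,R^2)$ with $R^2=1+\rho_j^2/\sigma^2$. By Lemma 2.1(ii), the mean change is at most $C\gamma^4\log^3(1/\gamma)$.
3. The entry $x_j$ was revealed earlier, at a scale at most $D\rho_j$. Lemma 2.2(iii) gives $\sigma\le D^{-5}\rho_j$. Since there has been no abort, $|x_j|/\sigma\ge D^4$ and $|z|\le\sqrt\Phi\le D$. By Lemma 2.1(iii), the mean change is at most $C/D$.

A sweep has at most $2N$ steps. Let $\delta=C(1/N+\gamma^4\log^3(1/\gamma))$ dominate all the positive bounds above. After $n$ steps put

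$$X_n=\Psi+c\gamma\cdot\#\{\text{quiet readings so far in this sweep}\}+(2N-n)\delta.$$

Stopped at the abort or at the end of the sweep, $X_n$ is a nonnegative supermartingale. By the choice of $\gamma$,

$$X_0\le2+27k\log D+2N\delta\le Ck\log L.$$

Therefore $\mathbb E\,n_{\tau,i}\le Ck\log L/\gamma=C\Theta\log^2L$.

It remains to bound the three abort probabilities. By the maximal inequality for nonnegative supermartingales, $\Phi$ exceeds $D^2$ in a given sweep with probability at most $Ck\log L/D^2$. Summed over the $2T$ sweeps, this is at most $C/L^2$. The probability that some entry has $|x_j|<\rho_j/D$ is at most $N/D\le1/L^2$. Finally, $\mathbb E|\langle\mathbf g_j,\boldsymbol\beta\rangle|\le k2^{L/2}$ by (H), so the initial intervals are invalid with probability at most $N^22^{-L/2}\le1/L^2$. ■

Lemma 2.4 concerns only the eligible indices of the batch being swept. We next transfer it to all batches. For this we replace $H_0$ by a matrix with a short description.

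Given the radii, choose a set $J$ of $k$ indices maximizing $|\det(\mathbf g_j/u_j)_{j\in J}|$, with ties broken by a fixed rule. Put

$$K=\frac1N\sum_{j\in J}\frac{\mathbf g_j\mathbf g_j^T}{u_j^2},\qquad\widetilde w_j=\|\mathbf g_j\|_{K^{-1}}.$$

These objects are used only in the proof. By Cramer's rule, every $\mathbf g_l/u_l$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Hence $K\preceq H_0\preceq NkK$, and

$$w_j\le\widetilde w_j\le Nw_j.\tag{9}$$

By Lemma 2.2(i), $K$ belongs to a fixed family of at most $(NL^2)^k\le L^{3k}$ matrices.

Say that $j$ *advances* in a sweep if that sweep multiplies $\widetilde w_j$ by at most $D^{-11}$. Lemma 2.2(i) and (9) give two implications:

$$j\text{ is renewed}\ \Longrightarrow\ j\text{ advances}\ \Longrightarrow\ w_j\text{ is multiplied by at most }D^{-10}.\tag{10}$$

Say that $j$ *succeeds* at stage $\tau$ if it advances in both sweeps of that stage. By convention, every index succeeds at stage $0$. The *parent* of $\tau\ge1$ is $\tau^*=\tau-2^{\nu(\tau)}$.

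Let $F_{\tau,i}$ be the set of $j\in\mathcal N$ such that

- $j$ succeeded at stage $\tau^*$;
- $\widetilde w_j>D^{15}\rho_j$ at the start of sweep $(\tau,i)$;
- $j$ does not advance in sweep $(\tau,i)$.

**Lemma 2.5** *With probability at least $1-1/L^2$ over the batches, every ideal run that is not aborted satisfies*

$$|F_{\tau,i}|\le C\log L\,(n_{\tau,i}+k\log L)\qquad\text{for all }\tau,i.$$

**Proof.** The set $F_{\tau,i}$ is determined by the fixed numbers $\rho_j$ and at most five matrices $K$: three from stage $\tau^*$ and two from the present sweep. So it belongs to a family of at most $2L^{15k}$ sets, and this family does not depend on the batches.

Let $M=2(h+1)\le C\log L$ be the number of batches. For a fixed set $F\subset\mathcal N$ and a fixed batch $B$, Chernoff's bound gives

$$\mathbb P\big(|F\cap B|\le|F|/(2M)\big)\le e^{-|F|/(8M)}.$$

By a union bound, with probability at least $1-1/L^2$, every set $F$ in the family and every batch $B$ satisfy

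$$|F|\le2M|F\cap B|+CMk\log L.$$

It now suffices to show that every $j\in F_{\tau,i}\cap B_{\nu(\tau),i}$ receives a quiet reading in sweep $(\tau,i)$.

First, $j$ is eligible. This is clear if it has never been read. Otherwise its last reading took place at an earlier stage $\tau'$ with $\nu(\tau')=\nu(\tau)$, so that

$$1\le\tau'\le\tau-2^{\nu(\tau)+1}<\tau^*.$$

If $w_j'$ was its width in that sweep, then $\eta_j>D^{-13}w_j'$. Since $j$ later succeeded at stage $\tau^*$, (10) and the monotonicity of widths give $w_j\le D^{-20}w_j'<D^{-7}\eta_j$.

Second, $j$ does not advance, so by (10) it is not renewed. It is therefore read, at a scale

$$\sigma>D^{-13}w_j\ge D^{-14}\widetilde w_j>D\rho_j.$$

This reading is quiet. ■

We can now prove the guarantee for arbitrary matrices.

**Theorem 2.1** *Let $A$ be any $m\times N$ matrix of rank $m<N$, let $k=N-m$, and assume (H). The iteration uses $\mathrm{poly}(L)$ operations and returns a solution $\widehat{\mathbf x}$ of $A\widehat{\mathbf x}=\mathbf b$ such that*

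$$\mathbb E\,\#\Big\{j:\ |\widehat x_j-x_j|>\max\big(L^{45}\rho_j,\,2^{-L}\big)\Big\}\ \le\ C\,k^{3/4}N^{1/4}\log^4L.\tag{11}$$

*The expectation is over $\mathbf x$ and the random choices of the iteration.*

**Proof.** There are $12L$ sweeps, each with at most $2N$ steps of linear algebra in dimension $k$. This gives the operation count. The output solves the system because $AG=0$.

Consider the ideal run. Let $\mathcal E$ be the event that it is not aborted and that the batches have the property in Lemma 2.5. Then $\mathbb P(\mathcal E^c)\le C/L^2$. Since $k\le\Theta$, Lemmas 2.4 and 2.5 give

$$\mathbb E\big[|F_{\tau,i}|\,1_{\mathcal E}\big]\le C\,\Theta\log^3L.\tag{12}$$

On $\mathcal E$, let $Z$ be the set of $j\in\mathcal N$ whose final width exceeds $\max(D^{15}\rho_j,2^{-L})$. The final intervals are valid, so Lemma 2.2(iv) gives

$$|\widehat x_j-x_j|=|\langle\mathbf g_j,\mathbf v_0-\boldsymbol\beta\rangle|\le w_j.$$

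As $D^{15}=L^{45}$, every index counted in (11) lies in $Z\cup J_0$.

Fix $j\in Z$. Its initial width is at most $\sqrt N2^L\le2^{2L}$, and each success at least halves it. Thus $j$ succeeds at fewer than $3L=T/2$ of the stages $1,\dots,T$. Also $\widetilde w_j\ge w_j>D^{15}\rho_j$ throughout the run.

Let $\mathcal C(\tau)$ consist of the positive terms of the sequence $\tau,\tau^*,\tau^{**},\dots,0$. Passing to the parent clears one binary digit, so $|\mathcal C(\tau)|\le h+1$.

Suppose $j$ does not succeed at stage $\tau$. Since it succeeds at stage $0$, there is some $\tau'\in\mathcal C(\tau)$ such that $j$ succeeds at the parent of $\tau'$ but not at $\tau'$. Then $j\in F_{\tau',1}\cup F_{\tau',2}$. Counting the pairs $(j,\tau)$ with $j\in Z$ unsuccessful at $\tau$, we obtain

$$\frac T2\,|Z|\le\sum_{\tau=1}^T\ \sum_{\tau'\in\mathcal C(\tau)}\big(|F_{\tau',1}|+|F_{\tau',2}|\big).$$

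By (12), $\mathbb E[|Z|1_{\mathcal E}]\le C\Theta\log^4L$.

The set $J_0$ contributes at most $k\le\Theta$ to (11). The event $\mathcal E^c$ and the failure of the coupling in Lemma 2.3 together contribute at most $CN/L^2$. This proves (11). ■

## 3 A Limitation of $\ell_1$ Minimization

For comparison we consider $q=1$. The argument is the usual test of optimality along one null vector. We include it because it applies to every matrix.

**Proposition 3.1** *Let $A$ be any $m\times N$ matrix of rank $m<N$, let $k=N-m$, and let $t\le N/2$. There is a set $S$ of size $N-t$ with the following property. If $\mathbf x$ has support $S$ and independent uniform signs, then*

$$\mathbb P\big(\mathbf x\text{ minimizes }\|\mathbf z\|_1\text{ subject to }A\mathbf z=A\mathbf x\big)\le\frac{16}k+\frac{4t}{\sqrt{kN}}.$$

**Proof.** Let the columns of $U$ be an orthonormal basis of the null space of $A$. Denote the rows of $U$ by $\mathbf u_j$, so that $\sum_j\|\mathbf u_j\|_2^2=k$. Let $I$ index the $t$ shortest rows, and let $S$ be its complement. Then

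$$\sum_{j\in I}\|\mathbf u_j\|_2\le t\sqrt{k/N},\qquad\mu:=\sum_{j\in S}\|\mathbf u_j\|_2^2\ge\frac k2.$$

Put $\mathbf d=\sum_{j\in S}\operatorname{sign}(x_j)\mathbf u_j$. If $\mathbf x$ is a minimizer, the one-sided derivative of the $\ell_1$ norm in the direction $-U\mathbf d$ is nonnegative. This means

$$\|\mathbf d\|_2^2\le\sum_{j\in I}|\langle\mathbf u_j,\mathbf d\rangle|.\tag{13}$$

We have $\sum_l\langle\mathbf u_j,\mathbf u_l\rangle^2=\|\mathbf u_j\|_2^2$ for every $j$. So the left side of (13) has mean $\mu$ and variance at most $2\mu$. By Chebyshev's inequality, it is below $k/4$ with probability at most $8/\mu\le16/k$.

By the same identity, the right side of (13) has mean at most $\sum_{j\in I}\|\mathbf u_j\|_2$. By Markov's inequality, it is at least $k/4$ with probability at most $4t/\sqrt{kN}$. Adding the two probabilities completes the proof. ■

Rescaling the columns of $A$ gives the same conclusion for weighted $\ell_1$ minimization with any positive weights chosen independently of $\mathbf b$ and the support.

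## 4 Computation of Sparse Solutions of Completely Full Rank Systems

Theorem 2.1 makes the error tiny on most of the zero entries. Complete full rank turns this into exact recovery.

We use one standard fact. The maximal minors of a matrix of full row rank agree, up to signs and a common nonzero factor, with the complementary maximal minors of a basis of its null space. In particular, if $A$ is of completely full rank, then any $k$ rows of $G$ are independent.

For a set $P$ of more than $k$ indices, let $G_P$ consist of the rows of $G$ indexed by $P$. Let $A^P$ be a $(|P|-k)\times|P|$ matrix whose null space is the column space of $G_P$. Then $A^P$ is of completely full rank and $\chi(A^P)\le\chi(A)$. The vector $A^P\mathbf x_P=A^P\mathbf y_P$ can be computed from $\mathbf b$.

The full procedure is as follows.

1. Assign each index, independently and uniformly, to one of $n_0=\lceil\log_2(2L)\rceil$ groups.
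2. For each group $P$ with $|P|>k$, run the iteration of §2 on the system with matrix $A^P$ and right side $A^P\mathbf y_P$, using the same $L$.
3. Let $J_P$ index the $k$ entries of that output which are smallest in absolute value. Compute the unique solution of $A\mathbf z=\mathbf b$ that vanishes on $J_P$.
4. Return the sparsest of these solutions.

**Theorem 4.1** *Let $A$ be any $m\times N$ matrix of completely full rank, with $k=N-m\ge1$. Let $S$ be any set of indices. Suppose $\mathbf x$ vanishes outside $S$, and its entries $x_j\sim N(0,\rho_j^2)$, $j\in S$, are independent. Let $L\ge\max(N,L_0)$ be an integer such that*

$$\chi(A)\le2^{L/4},\qquad2^{-L/4}\le\rho_j\le2^{L/4}\quad(j\in S).$$

*If*

$$N-|S|\ \ge\ C\,k^{3/4}N^{1/4}\log^5L,$$

*then $\mathbf x$ is almost surely the unique solution of (1). Given only $A$, $\mathbf b=A\mathbf x$ and $L$, the procedure uses $\mathrm{poly}(L)$ operations and returns $\mathbf x$ with probability at least $1-1/L$.*

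**Proof.** Put $t=N-|S|$, so that $t>k$.

We first show that, almost surely, every solution $\mathbf z\ne\mathbf x$ has at most $k$ zeros. Suppose $\mathbf z$ vanishes on a set $E$ of $k+1$ indices. If $E$ misses $S$, then the null vector $\mathbf z-\mathbf x$ vanishes on $E$, which forces $\mathbf z=\mathbf x$. If $E$ meets $S$, then $\mathbf x_E$ lies in the column space of $G_E$. This is a hyperplane whose normal vector has no zero coordinate, so the event has probability zero. There are finitely many sets $E$, and the claim follows.

Hence $\mathbf x$ is the unique solution of (1), and the procedure returns it whenever some $J_P$ misses $S$.

Let $t_0=C\Theta\log^4L$ be the bound in (11). By Chernoff's bound, except with probability $n_0e^{-t/(8n_0)}\le1/(2L)$, every group contains at least

$$\frac t{2n_0}\ge4t_0+k$$

indices outside $S$. Fix such a partition and one of its groups $P$. Let $\widehat{\mathbf x}_P$ be the output of step 2.

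Apply Theorem 2.1 to $A^P$, whose null space has dimension $k$ and which has at most $N$ columns. By Markov's inequality, with probability at least $3/4$, at most $4t_0$ indices are counted in (11). In that case there are $k$ indices $j\in P\setminus S$ with $|\widehat x_j-x_j|\le2^{-L}$.

The difference $\widehat{\mathbf x}_P-\mathbf x_P$ is a null vector of $A^P$, so it is determined by these $k$ entries. Cramer's rule gives

$$\|\widehat{\mathbf x}_P-\mathbf x_P\|_\infty\le k\,\chi(A)\,2^{-L}<\tfrac12\,2^{-L/2}.$$

With probability at least $1-N2^{-L/4}\ge3/4$, we also have $|x_j|\ge2^{-L/2}$ for every $j\in P\cap S$. When both events occur, each entry of $\widehat{\mathbf x}_P$ outside $S$ is smaller in absolute value than each entry in $S$. Thus $J_P$ misses $S$ with probability at least $1/2$.

The set $J_P$ depends only on $\mathbf x_P$ and on the random choices of its own run. Given the partition, the groups therefore succeed independently. They all fail with probability at most $2^{-n_0}\le1/(2L)$. Adding the two failure probabilities proves the theorem. ■

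We close with three remarks.

*The hypotheses.* If $A$ has integer entries with polynomially many bits, Hadamard's inequality gives $\log\chi(A)\le\mathrm{poly}(N)$. If the logarithms of the nonzero variances are also polynomially bounded, then $\log L=O(\log N)$ for a suitable $L$. The value of $L$ need not be known: one can double it until a solution with more than $k$ zeros appears. By conditioning on the variances, the theorem extends to independent Gaussian scale mixtures, such as Laplace or Cauchy entries. One then adds to the failure probability the chance that some scale leaves $[2^{-L/4},2^{L/4}]$.

*The choice $q=1/2$.* For the function $r(1+r^2)^{q/2-1}$ with $0<q\le1$, the computation leading to (8) gives a gain of order $\gamma R^{q-2}$. Up to a logarithm, the loss is of order $\gamma^2\max(R^{2q-2},R^{-1})$. The worst net loss over $R$ is then about $\gamma^p$, where

$$p=\frac2q\quad\text{for }q\ge\tfrac12,\qquad p=2+\frac1{1-q}\quad\text{for }q\le\tfrac12.$$

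Balancing $N\gamma^p$ against $k$ suggests a requirement of $k^{1-1/p}N^{1/p}$ zeros. This is $\sqrt{kN}$ at $q=1$, and it is smallest at $q=1/2$. The calculation explains our choice; it is not a lower bound for other values of $q$.

*What is not proved.* The optimality of $k^{3/4}N^{1/4}$ among efficient algorithms remains the conjecture of [5]. Our constants and logarithms are not optimized, and we have made no numerical experiments. The method needs the number of zeros to exceed $k$ by a polylogarithmic factor, so it does not cover matrices for which $k/N$ is a fixed constant.
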